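\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\begin{document}

\title{Backfiring of prevention education in a heroin epidemic model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether prevention education can make permanent an epidemic that treatment alone would end, in the heroin model of Sowndarrajan, Shangerganesh, Debbouche and Torres with constant controls. Under an explicit condition of fast treatment, we prove that almost every solution without education converges to the drug free state, although two endemic equilibria exist. Let $\mu$ be the natural death rate, $\theta$ the rate at which education wears off, and $r>1$ the reproduction number without treatment. We prove that education produces a linearly stable endemic equilibrium, for some values of the other parameters satisfying that condition, if and only if $\theta^2>r\mu(\mu-\theta)$. The critical ratio $\theta/\mu$ increases with $r$ from $(\sqrt5-1)/2$ to $1$. Above it, the parameters can be chosen so that the new equilibrium attracts the uncontrolled endemic state and has nearly as many users.
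\end{abstract}

\noindent\textbf{AMS classification:} 34C12; 34D20; 92D30

\section{Introduction}

Heroin use spreads through contact with users, and the same contact draws people in treatment back to the drug. Public policy responds by treating those who use heroin and by educating those who might start. Since the two measures act on different groups, one expects that adding either of them to the other can only help.

White and Comiskey \cite{White} described initiation, treatment and relapse by a model with three compartments, whose mass action version is studied in \cite{Wang2011}. In \cite{Source}, Sowndarrajan et al.\ add information, generated by the untreated users, and a class of educated individuals, who are fully protected until their education wears off. They prove that the drug free equilibrium is globally stable when the reproduction number $r$ of the untreated epidemic is less than one, and they list the Routh--Hurwitz conditions for an endemic equilibrium. Their optimal control simulations favour using both measures. Here we ask the opposite question about their model: \emph{can education sustain an epidemic that treatment alone would end?}

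Two lines of earlier work are close to this question. The first concerns extinction in the presence of endemic equilibria. Wang and Ruan \cite{WangRuan} establish it for a planar model with a constant removal rate. For a reinfection model, Mu\~noz et al.\ \cite{Munoz} report a single outbreak followed by extinction when $R_0<1$ and the upper equilibrium is unstable. They also note a thin band of cycles below $R_0=1$, so instability of the equilibria does not by itself settle the matter. The second line concerns adverse effects of behavior. In \cite{dOnofrio}, information destabilizes an endemic state. Recently, Sanchez \cite{Sanchez} showed that adaptive contact behavior can enlarge the bistable range of an addiction model. That effect comes from a mixing factor which raises the force of addiction, and it is reversed when the factor is less than one.

The effect found here is of a different kind. Education gives complete protection and shrinks the range in which endemic equilibria exist. Even so, it can turn the set of persistent initial states from a null set into a set with interior. Informally, relapse limits the number of people in treatment, so treatment is most effective per user when users are few. This amplifies oscillations until one trough ends the epidemic. Education that wears off quickly withdraws susceptibles at the peaks and returns them in the troughs, which damps the oscillations. To our knowledge, neither almost sure extinction with two endemic equilibria in the model of \cite{Wang2011}, nor a threshold for its loss through education, has been proved before.

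We proceed as follows. Section~\ref{s2} recalls the model and introduces a condition (H) of fast treatment. In Section~\ref{s3} we prove that, under (H), treatment alone ends almost every epidemic (Theorem~\ref{thm:ext}), and that (H) is asymptotically sharp (Theorem~\ref{thm:sharp}). We also prove that, under (H), no endemic equilibrium is linearly stable if $\theta^2\le r\mu(\mu-\theta)$, whatever the constant intensity of education (Theorem~\ref{thm:safe}). In Section~\ref{s4} we show that education does backfire, for suitable parameters, whenever this inequality fails (Theorem~\ref{thm:back}). An explicit example is given in Section~\ref{s5}, and Section~\ref{s6} concludes.

\section{Mathematical model}
\label{s2}

Let $S$, $U_1$, $U_2$ and $E$ be the numbers of susceptibles, untreated users, users in treatment and educated individuals, and let $Z$ be the density of information. The model of \cite{Source} is
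\begin{equation}
\label{model}
\begin{cases}
\dot U_1=\beta_1SU_1-pU_1+\beta_2U_1U_2-(\mu+\delta_1)U_1,\\
\dot U_2=pU_1-\beta_2U_1U_2-(\mu+\delta_2)U_2,\\
\dot S=\Lambda-\beta_1SU_1-\mu S+\theta E-u_1\rho SZ,\\
\dot E=u_1\rho SZ-(\mu+\theta)E,\\
\dot Z=aU_1/(1+bU_1)-a_0Z.
\end{cases}
\end{equation}
The controls are the education intensity $u_1$ and the treatment rate $p$, both constant here. We allow $\delta_1,\delta_2,\theta\ge0$. The other parameters are positive, unless a control is switched off.

We measure time in units of $1/\mu$ and put
\[
v=\frac{\beta_1U_1}{\mu},\quad y=\frac{p-\beta_2U_2}{\mu+\delta_1},\quad
x=\frac{\beta_1S}{\mu+\delta_1},\quad w=\frac{\beta_1E}{\mu+\delta_1},\quad
z=\frac{u_1\rho Z}{\mu+\theta}.
\]
Then \eqref{model} becomes
\begin{equation}
\label{full}
\begin{cases}
v'=Kv(x-1-y),\\
y'=m(q-y-\sigma vy),\\
x'=r-x-vx+\vartheta w-\tau zx,\\
w'=\tau(zx-w),\\
z'=\alpha(g(v)-z),\qquad g(v)=kv/(1+hv),
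\end{cases}
\end{equation}
where
\begin{gather*}
r=\frac{\beta_1\Lambda}{\mu(\mu+\delta_1)},\quad q=\frac{p}{\mu+\delta_1},\quad
K=1+\frac{\delta_1}{\mu},\quad m=1+\frac{\delta_2}{\mu},\quad \sigma=\frac{\beta_2}{m\beta_1},\\
\vartheta=\frac{\theta}{\mu},\quad \tau=1+\vartheta,\quad \alpha=\frac{a_0}{\mu},\quad
k=\frac{u_1\rho a\mu}{\beta_1a_0(\mu+\theta)},\quad h=\frac{b\mu}{\beta_1}.
\end{gather*}
Every choice of $K,m\ge1$, $\vartheta\ge0$ and $r,q,\sigma,\alpha,k,h>0$ comes from some parameters of \eqref{model}. Without education, that is, for $u_1=0$ and $E=0$, we are left with
\begin{equation}
\label{base}
v'=Kv(x-1-y),\qquad y'=m(q-y-\sigma vy),\qquad x'=r-x-vx.
\end{equation}
We study \eqref{base} in the usual positively invariant region $\Omega$, given by $S,U_1,U_2\ge0$ and $S+U_1+U_2\le\Lambda/\mu$. There we have $y\le q$ and $0\le v\le K(r-x)$. A \emph{sink} is an equilibrium all of whose eigenvalues have negative real part.

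\subsection{Equilibria and basic reproduction number}

The drug free equilibrium $E_0$ has $x=r$, $y=q$ and $v=w=z=0$. The basic reproduction number is $R_0=r/(1+q)$. Define
\begin{equation}
\label{R}
R(v)=(1+v)\Big(1+\frac{q}{1+\sigma v}\Big)
=1+v+\frac q\sigma+\Big(1-\frac1\sigma\Big)\frac{q}{1+\sigma v}.
\end{equation}
The endemic equilibria of \eqref{full} are given by $v>0$ and
\begin{equation}
\label{eq}
y=\frac{q}{1+\sigma v},\quad x=1+y,\quad z=g,\quad w=gx,\quad r=x(1+v+g)=R(v)+gx,
\end{equation}
with $g=g(v)$. Those of \eqref{base} correspond to the positive roots of $R(v)=r$.

\subsection{The fast treatment condition}

Let
\[
\gamma=\frac{Kq}{\sigma}=\frac{\beta_1p(\mu+\delta_2)}{\beta_2\mu^2},\qquad
\varepsilon=\frac{2r}{q}+\frac{3Kr^2}{mq}
=\frac{\beta_1\Lambda}{\mu p}\Big(2+\frac{3\beta_1\Lambda}{\mu(\mu+\delta_2)}\Big).
\]
Our condition does not involve the education parameters:
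\begin{equation}
\tag{H}
R(v)=r\ \text{ has two positive roots }v_-<v_+,\quad\text{and}\quad
(1-\varepsilon)\gamma>v_+(1+v_+).
\end{equation}
It implies $r>1$ and $\varepsilon<1$, hence $q>2r$ and $R_0<1/2$. It also implies $\sigma>1$, because otherwise $R\ge1+q>r$. So $R$ is strictly convex and $R(v)-v$ is decreasing. We write $y_+=q/(1+\sigma v_+)$. At an endemic equilibrium of either system,
\begin{equation}
\label{Ky}
y<r,\qquad Ky=\frac\gamma v\Big(1-\frac yq\Big).
\end{equation}

\section{Stability analysis}
\label{s3}

\subsection{Treatment without education}

The next proof combines two known ideas: Hirsch's projection of unordered sets in competitive systems \cite{Hirsch}, and the equation for area elements used by Li and Muldowney \cite{LiMuldowney}. They show that areas contract, whereas we show that areas expand.

\begin{Thm}
\label{thm:ext}
If \emph{(H)} holds, then the solution of \eqref{base} converges to $E_0$ for Lebesgue almost every initial point in $\Omega$. The same is true for almost every initial point of the face $U_2=0$, with respect to area.
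\end{Thm}

\begin{proof}
Call a solution \emph{persistent} if it does not converge to $E_0$. Such a solution has $v>0$. Since $v\le Kr$, the equation for $y$ gives $\liminf y>0$. In Steps 1 and 2 we discard an initial time interval and assume $y>0$.

\emph{Step 1: bounds for persistent solutions.}
Put $\eta=1+y-x$, so that $v'=-Kv\eta$, and define $v_0>0$ by $q=(r-1)(1+\sigma v_0)$.

Suppose that $v$ is eventually monotone with limit $v_\infty\le v_0$. Then $x\to r/(1+v_\infty)$ and $y\to q/(1+\sigma v_\infty)\ge r-1$. If $v_\infty>0$, then $\eta$ has a positive limit and $v\to0$, a contradiction. So $v_\infty=0$ and the solution is not persistent.

When $\eta=0$ and $v\le v_0$, we have $q-(1+\sigma v)y\ge(1+\sigma v_0)(r-x)\ge r-x\ge0$, and hence
\[
\eta'=m\big(q-(1+\sigma v)y\big)-(r-x)+vx\ge vx>0.
\]
Thus the set $\{\eta\ge0,\ v\le v_0\}$ is positively invariant. Since $v$ is nonincreasing there, a persistent solution never enters it. Such a solution therefore has $v'>0$ whenever $v\le v_0$, and it cannot remain in $\{v\le v_0\}$. It follows that $v>v_0$ eventually, and then $\limsup y\le r-1$.

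Next,
\[
(vy)'=v\big[m(q-y)-K\eta y-m\sigma vy\big],\qquad \eta y\le y(1+y),
\]
so $\liminf m\sigma vy\ge m(q-r+1)-Kr(r-1)$. Also $vx\le Kr^2$. Consequently, every persistent solution eventually satisfies
\begin{equation}
\label{bounds}
v\ge v_0,\qquad y\le r,\qquad P:=v(m\sigma y-x)\ge m(q-r)-2Kr^2.
\end{equation}
The last constant is positive because $\varepsilon<1$.

\emph{Step 2: time averages.}
For a persistent solution, take a sequence of times $T\to\infty$ along which the means of $x,y,v,vx,vy,1/y$ over $[0,T]$ converge, and denote the limits by brackets. The functions $\ln v$, $v$, $x$, $y$ and $\ln y$ are bounded, so their derivatives have mean zero. In this order, we get
\begin{gather*}
\langle x\rangle=1+\langle y\rangle,\qquad
\langle vx\rangle=\langle v\rangle+\langle vy\rangle,\qquad
r=\langle x\rangle+\langle vx\rangle,\\
\sigma\langle vy\rangle=q-\langle y\rangle,\qquad
q\langle1/y\rangle=1+\sigma\langle v\rangle.
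\end{gather*}
By Jensen's inequality, the last identity gives $\langle y\rangle\ge q/(1+\sigma\langle v\rangle)$. The other four and \eqref{R} then give
\[
r=1+\langle v\rangle+\frac q\sigma+\Big(1-\frac1\sigma\Big)\langle y\rangle\ge R(\langle v\rangle).
\]
Therefore, for every such sequence,
\begin{equation}
\label{means}
\langle v\rangle\le v_+,\qquad \langle y\rangle\ge y_+.
\end{equation}

\emph{Step 3: expansion of area.}
We use the coordinates $(\ln v,\eta,x)$ and denote the flow by $\varphi_t$. Let $\mathcal B$ be the set of points of $\Omega$ whose solutions satisfy \eqref{bounds} for all $t\ge0$. It is compact and positively invariant, and its solutions are persistent and have $y>0$. With $D=1+v$ and $d=m(1+\sigma v)>D$, the Jacobian matrix is
\[
J=\begin{pmatrix}0&-K&0\\-P&-d&D-d\\-vx&0&-D\end{pmatrix}.
\]
Fix a point of $\mathcal B$ and orthonormal vectors $e_1,e_2$ with $e_1\times e_2=e:=(1,1,1)/\sqrt3$. The vector $n(t)=(D\varphi_t\,e_1)\times(D\varphi_t\,e_2)$ solves $n'=(\operatorname{tr}J)\,n-J^Tn$, that is,
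\[
n_1'=-(D+d)n_1+Pn_2+vxn_3,\qquad n_2'=Kn_1-Dn_2,\qquad n_3'=(d-D)n_2-dn_3.
\]
This system is cooperative, so the components of $n$ stay positive. Put $s=n_1/(yn_2)$. Using $y'=mq-dy$, we find
\[
ys'\ge P-mqs-Ky^2s^2.
\]
By \eqref{bounds}, for $s\le1$ the right-hand side is at least $mq(s_0-s)$, where
\[
s_0=1-\frac rq-\frac{3Kr^2}{mq}\in(0,1).
\]
Since $0<y\le r$, it follows that $\liminf s\ge s_0$. Now $(\ln n_2)'=Kys-1-v$. From \eqref{means}, \eqref{Ky} and $s_0(1-r/q)\ge1-\varepsilon$, we obtain
\[
\liminf_{t\to\infty}\frac{\ln n_2(t)}{t}\ge Ks_0y_+-1-v_+\ge\frac{(1-\varepsilon)\gamma}{v_+}-1-v_+>0.
\]
In particular, $n(t)\cdot e\to\infty$ at every point of $\mathcal B$.

\emph{Step 4: the set $\mathcal B$ is null.}
Let $\Pi$ be a plane orthogonal to $e$, and let $\pi$ be the orthogonal projection onto $\Pi$. We claim that $\pi\circ\varphi_t$ is injective on $\mathcal B\cap\Pi$ for each $t\ge0$.

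The difference of two solutions in $\mathcal B$ solves a linear system, whose matrix is the mean of $J$ over the segment joining them. The set $\{x\ge0,\ m\sigma y\ge x\}$ is convex in our coordinates and contains $\mathcal B$. Hence this matrix has nonpositive off-diagonal entries, and the linear system preserves the nonnegative orthant in backward time. If two solutions have the same projection at time $t$, then their difference, taken in a suitable order, is a nonnegative multiple of $e$. Their difference at time $0$ is then nonnegative and orthogonal to $e$, so it is zero. This proves the claim.

The Jacobian determinant of $\pi\circ\varphi_t$ on $\Pi$ is $n(t)\cdot e$. By the area formula,
\[
\int_{\mathcal B\cap\Pi}n(t)\cdot e\;dA\le\operatorname{area}\big(\pi(\mathcal B)\big)<\infty
\qquad\text{for all }t\ge0.
\]
Step 3 and Fatou's lemma show that $\mathcal B\cap\Pi$ has zero area. By Fubini's theorem, $\mathcal B$ is null. By Step 1, all persistent initial points lie in the null set $\bigcup_{i\in\mathbb N}\varphi_i^{-1}(\mathcal B)$.

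Finally, the flow is transversal to the face $y=q$ where $v>0$. A set of persistent points of positive area in that face would thus sweep out a set of persistent points of positive volume.
\end{proof}

\subsection{Endemic equilibria}

At an endemic equilibrium \eqref{eq}, put
\[
d=m(1+\sigma v)=\frac{mq}{y},\qquad
Y=Ky\Big(1-\frac yq\Big)=\frac\gamma v\Big(1-\frac yq\Big)^2,\qquad
\kappa=\frac1{1+hv},
\]
and write $L_c=c/(\lambda+c)$. Perturbations of $(\ln v,y,x,w,z)$ proportional to $\exp(\lambda t)$ satisfy
\begin{gather*}
\lambda\tilde\ell=K(\tilde x-\tilde y),\qquad K\tilde y=-YL_d\tilde\ell,\qquad
\tilde z=\kappa gL_\alpha\tilde\ell,\qquad \tilde w=L_\tau(g\tilde x+x\tilde z),\\
(\lambda+1+v)\tilde x+(\lambda+1)\tilde w=-vx\tilde\ell,
\end{gather*}
where $\tilde\ell$ is the perturbation of $\ln v$. By elimination, the characteristic polynomial is $(\lambda+d)(\lambda+\tau)(\lambda+\alpha)\chi(\lambda)$, with
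\begin{equation}
\label{chi}
\chi(\lambda)=(\lambda-YL_d)\big[\lambda+1+v+(\lambda+1)gL_\tau\big]
+Kx\big[v+(\lambda+1)\kappa gL_\tau L_\alpha\big].
\end{equation}
For $\tau=1$ and $\alpha\to\infty$, the function $(\lambda+d)\chi$ tends to
\begin{equation}
\label{cubic}
\lambda^3+(d+D)\lambda^2+\big[d(D-Y)+\Gamma\big]\lambda+d(\Gamma-YD),
\end{equation}
where now $D=1+v+g$ and $\Gamma=Kx(v+\kappa g)$. With $g=0$, this cubic is the characteristic polynomial for \eqref{base}.

Our next result shows that the inequality in (H) is optimal up to the factor $1-\varepsilon$, which tends to one as $p\to\infty$.

\begin{Thm}
\label{thm:sharp}
If $R(v)=r$ has two positive roots $v_-<v_+$ and $\gamma\le v_+(1+v_+)$, then the equilibrium of \eqref{base} with $v=v_+$ is a sink.
\end{Thm}

\begin{proof}
By \eqref{R}, two roots require $\sigma>1$, and then $R'(v_+)>0$ by strict convexity. At $v=v_+$ we have $Y\le\gamma/v\le D$ and $\Gamma-YD=KvR'(v)>0$. So the coefficients $c_1,c_2,c_3$ of $\lambda^2,\lambda,1$ in \eqref{cubic} are positive. Moreover,
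\[
c_1c_2-c_3=d(d+D)(D-Y)+D\Gamma+dYD>0,
\]
and the Routh--Hurwitz criterion applies.
\end{proof}

With education, the polynomial has degree five. In place of its Hurwitz determinants we use the following estimate, which is uniform in the memory and the saturation of information.

\begin{Lem}
\label{lem:cross}
Assume \emph{(H)} and fix an endemic equilibrium \eqref{eq}. If $1\le\tau\le2$, $\alpha>0$ and $\chi(i\omega)=0$ for some $\omega>0$, then
\begin{equation}
\label{cross}
\frac{(1-\varepsilon)\gamma}{v}\le1+v+\tau g+\frac{\tau\vartheta g}{v+\tau g}.
\end{equation}
\end{Lem}

\begin{proof}
Let $\lambda=i\omega$. Then $\lambda-YL_d=(1+\iota)(\lambda-Y_*)$, where
\[
\iota=\frac{Yd}{d^2+\omega^2}>0,\qquad Y_*=\frac{Y}{1+Y/d+\omega^2/d^2}>0.
\]
Put $C=Kx/(1+\iota)$. Dividing \eqref{chi} by $(1+\iota)(\lambda+1)$ and using $\lambda L_\tau=\tau-\tau L_\tau$, we get
\begin{equation}
\label{red}
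\lambda-Y_*+v+\tau g+\frac{v(C-Y_*-1)}{\lambda+1}
+g\big[C\kappa L_\tau L_\alpha-(\tau+Y_*)L_\tau\big]=0.
\end{equation}
Consider the real linear functionals $I(\cdot)=-\operatorname{Im}(\cdot)/\omega$ and $\Phi=\operatorname{Re}-I$. Set $M=\tau/(\tau^2+\omega^2)$ and $A=\alpha^2/(\alpha^2+\omega^2)$. The pair $(I,\Phi)$ equals $(-1,1)$ at $\lambda$, it equals $(1/(1+\omega^2),0)$ at $1/(\lambda+1)$, and it equals $(M,\vartheta M)$ at $L_\tau$. Furthermore,
\[
AM\le I(L_\tau L_\alpha)=M\frac{\alpha(\tau+\alpha)}{\alpha^2+\omega^2}\le\frac{\tau}{\omega^2},\qquad
\Phi(L_\tau L_\alpha)=M\frac{\alpha(\vartheta\alpha-\tau-\omega^2)}{\alpha^2+\omega^2}\le\vartheta AM.
\]
The bound $\tau/\omega^2$ follows from $\omega^2\alpha\tau\le\omega^4+\alpha^2\tau^2$.

Let $W=M(C\kappa A-\tau-Y_*)$. Applying $\Phi$ and $I$ to \eqref{red} gives
\begin{gather}
Y_*\le1+v+\tau g+\vartheta gW,\label{phi}\\
\frac{v(C-Y_*-1)}{1+\omega^2}+gW\le1\le\frac{C(v+\tau g)}{\omega^2}.\label{im}
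\end{gather}
If $W>0$, then $W/\tau\le(C-Y_*-1)/(1+\omega^2)$, because $\tau\ge1$ and $\kappa A\le1$. The left inequality in \eqref{im} then gives $W\le\tau/(v+\tau g)$. This bound is trivial if $W\le0$. By \eqref{phi}, $Y_*$ is at most the right-hand side of \eqref{cross}.

It remains to bound $Y_*$ from below. The right inequality in \eqref{im} and \eqref{eq} give $\omega^2\le2Kx(v+g)\le2Kr$. Since $Y\le Kr$ and $d\ge mq/r>1$, we have $Y/d+\omega^2/d^2\le3Kr^2/(mq)$. Hence
\[
Y_*\ge\frac\gamma v\Big(1-\frac{2r}q\Big)\Big(1-\frac{3Kr^2}{mq}\Big)\ge\frac{(1-\varepsilon)\gamma}{v}.\qedhere
\]
\end{proof}

\begin{Thm}
\label{thm:safe}
If \emph{(H)} holds and $\vartheta^2+r\vartheta\le r$, then \eqref{full} has no endemic sink, whatever the values of $k,h,\alpha>0$.
\end{Thm}

\begin{proof}
Fix an endemic equilibrium. By \eqref{eq}, $gx=R(v_+)-R(v)>0$. So $v<v_+$ and $x\ge1+y_+$. Since $R(v)-v$ is decreasing,
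\begin{equation}
\label{gbound}
g(1+y_+)\le v_+-v.
\end{equation}
The hypothesis gives $\vartheta<1$ and $\tau\vartheta\le1+(1-\vartheta)(r-1)$. As $r-1=v_++y_+(1+v_+)$, we obtain
\[
\tau v+\tau\vartheta\le1+(1+\vartheta)v+(1-\vartheta)v_++y_+(1+v_+)\le(1+v+v_+)(1+y_+).
\]
If $\chi$ had a nonzero imaginary root, then \eqref{cross} and \eqref{gbound} would give
\[
(1-\varepsilon)\gamma\le v(1+v)+g(\tau v+\tau\vartheta)
\le v(1+v)+(v_+-v)(1+v+v_+)=v_+(1+v_+),
\]
contradicting (H).

If $\chi(0)=0$, then the equilibrium is not a sink. Suppose that $\chi(0)\ne0$. Keep $k$ and $h$ fixed, and let $(\vartheta,\alpha)$ range over the connected set
\[
\{\vartheta\ge0,\ \vartheta^2+r\vartheta\le r,\ \alpha>0\}.
\]
Neither the equilibrium nor $\chi(0)$ changes, and no eigenvalue meets the imaginary axis. So the number of eigenvalues with positive real part is constant on this set.

We show that this number is positive for $\vartheta=0$ and large $\alpha$. By \eqref{eq} and \eqref{Ky},
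\[
\frac\Gamma d\le\frac{Kry}{mq}\le\frac\gamma v\cdot\frac r{mq},
\qquad\text{so}\qquad
Y-\frac\Gamma d\ge\frac{(1-\varepsilon)\gamma}{v}>1+v_+\ge D.
\]
The coefficient of $\lambda$ in \eqref{cubic} is therefore negative, and this cubic has a root with positive real part. By Hurwitz's theorem on zeros of limits of analytic functions, so does $\chi$ for $\tau=1$ and large $\alpha$.
\end{proof}

\section{Backfiring of education}
\label{s4}

For $r>1$, the model \eqref{model} with $p=u_1=0$ has the \emph{uncontrolled endemic state} $E^\circ$, given by
\[
S=\frac{\mu+\delta_1}{\beta_1},\qquad U_1=U_1^\circ:=\frac{\mu(r-1)}{\beta_1},\qquad
U_2=E=0,\qquad Z=\frac{aU_1^\circ}{a_0(1+bU_1^\circ)}.
\]
This is the natural starting point for an intervention. Once the controls are switched on, its coordinates are $(v,y,x,w,z)=(r-1,q,1,0,g(r-1))$.

\subsection{Existence of a stable endemic state}

We use the following standard consequence of Fenichel's theorem on attracting slow manifolds and their stable fibres \cite{Fenichel}. Consider a smooth system
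\[
\mathbf s'=\mathcal F(\mathbf s,\mathbf j,\epsilon),\qquad \epsilon\,\mathbf j'=\mathcal G(\mathbf s,\mathbf j,\epsilon).
\]
Suppose that, for $\mathbf s$ in an open set, the layer equation $\dot{\mathbf j}=\mathcal G(\mathbf s,\mathbf j,0)$ has a sink $\psi(\mathbf s)$ depending smoothly on $\mathbf s$. Suppose that the reduced equation $\mathbf s'=\mathcal F(\mathbf s,\psi(\mathbf s),0)$ has a sink $\mathbf s^*$ attracting $\mathbf s_0$, and that $\psi(\mathbf s_0)$ attracts $\mathbf j_0$ under the layer equation at $\mathbf s_0$. Then, for small $\epsilon>0$, the system has a sink which attracts a fixed neighbourhood of $(\mathbf s_0,\mathbf j_0)$ and tends to $(\mathbf s^*,\psi(\mathbf s^*))$ as $\epsilon\to0$.

\begin{Thm}
\label{thm:back}
Let $r>1$ and $\vartheta\ge0$ satisfy $\vartheta^2+r\vartheta>r$. Then the remaining parameters can be chosen so that \emph{(H)} holds and \eqref{full} has an endemic sink attracting a neighbourhood of $E^\circ$. These properties persist under small changes of all parameters. If $U_1^*$ is the number of untreated users at the sink, then $U_1^*/U_1^\circ$ can be made arbitrarily close to one.
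\end{Thm}

\begin{proof}
We take
\[
\gamma=r(r-1),\qquad K=m=k^{-4},\qquad q=\gamma\sigma/K,\qquad \alpha=\sigma,\qquad h=1/\sigma,
\]
choosing first $k$ small and then $\sigma$ large.

\emph{Step 1: the limit $\sigma\to\infty$.}
Put $j=y/q$ and $s=v+\gamma(1-j)/K$. Then
\[
s'=Kv(x-1)-\gamma(1-j),\qquad
\frac{j'}\sigma=-Kvj+\frac{K(1-j)}\sigma,\qquad
\frac{z'}\sigma=\frac{kv}{1+v/\sigma}-z.
\]
Thus $(s,x,w)$ are slow and $(j,z)$ are fast, with $\epsilon=1/\sigma$. For $s>\gamma/K$, the layer equation is triangular and has the sink $j=0$, $z=k(s-\gamma/K)$, which attracts all points with $j\ge0$. In terms of $v=s-\gamma/K$ and $\beta=1+\tau k$, the reduced equation is
\begin{equation}
\label{limit}
v'=Kv(x-1)-\gamma,\qquad x'=r-x-\beta vx+\vartheta w,\qquad w'=\tau(kvx-w).
\end{equation}
At $E^\circ$ we have $j=1$ and $s=r-1$. The corresponding initial point of \eqref{limit} is
\begin{equation}
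\label{init}
(v,x,w)=(r-1-\gamma k^4,\,1,\,0).
\end{equation}
By the implicit function theorem, \eqref{limit} has an equilibrium, smooth in $k$ near $0$, with
\[
v^*=\frac{r-1}{1+k}+O(k^4),\qquad x^*=1+\frac{\gamma k^4}{v^*},\qquad w^*=kv^*x^*.
\]
We show that, for small $k>0$, it is a sink and attracts \eqref{init}.

\emph{Step 2: a weakly damped oscillator.}
Let $c=\tau k/\beta$ and $\nu=\tau-c\vartheta=\tau+O(k)$. We introduce
\[
\xi=\frac{x-x^*}{k^2},\qquad f=w-w^*+c(x-x^*),\qquad
\hat v=v^*+\frac{\vartheta f}{\beta x^*},\qquad \zeta=\ln\frac v{\hat v}.
\]
In the coordinates $X=(\zeta,\xi,f)$, system \eqref{limit} reads
\begin{align*}
\zeta'&=k^{-2}\xi+\gamma/v^*-\gamma/v-\hat v'/\hat v,\\
\xi'&=-k^{-2}\beta x^*\hat v(e^\zeta-1)-(1+c\vartheta+\beta v)\xi,\\
f'&=-\nu f+k^2c(\nu-1)\xi.
\end{align*}
We write this as $X'=k^{-2}F_0+F_1$, with $F_0=(\xi,-\beta x^*\hat v(e^\zeta-1),0)$. Both fields vanish at $X=0$ and are smooth in $(X,k)$ near $(0,0)$. All constants below are independent of small $k$. The point \eqref{init} has $|X|=O(k)$.

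The field $F_0$ conserves $f$ and
\[
\mathcal E=\tfrac12\xi^2+\beta x^*\hat v(e^\zeta-1-\zeta).
\]
The quadratic part of $\mathcal E$ is $\mathcal E_2=(\xi^2+\omega_0^2\zeta^2)/2$, where $\omega_0^2=\beta x^*v^*\to r-1$ as $k\to0$. The linear part of $F_0$ is the rotation $\mathcal L=\xi\partial_\zeta-\omega_0^2\zeta\partial_\xi$. Up to multiples of $\zeta\xi$ and $\zeta f$, the quadratic part of $F_1\cdot\nabla\mathcal E$ is
\[
(\gamma/v^*)\,\omega_0^2\zeta^2-(1+c\vartheta+\beta v^*)\,\xi^2.
\]
Its mean over the rotation is therefore $-\Delta\mathcal E_2$, where
\begin{align*}
\Delta&=1+c\vartheta+\beta v^*-\gamma/v^*\\
&=1+\tau\vartheta k+(r-1)(1+\vartheta k)-r(1+k)+O(k^2)
=(\vartheta^2+r\vartheta-r)\,k+O(k^2).
\end{align*}

\emph{Step 3: a Lyapunov function.}
We remove the oscillating terms by the usual normal form procedure. On homogeneous polynomials of degree two or three with zero rotational mean, $\mathcal L$ is invertible, with inverse bounded uniformly in $k$. Choose a quadratic $G_2$ such that $\mathcal LG_2$ cancels the zero mean quadratic part of $F_1\cdot\nabla\mathcal E$. Then choose a cubic $G_3$ such that $\mathcal LG_3$ cancels the zero mean cubic part of $F_1\cdot\nabla\mathcal E+F_0\cdot\nabla G_2$. The rotation invariant cubics are spanned by $f\mathcal E_2$ and $f^3$. Hence, with $G=G_2+G_3$,
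\[
F_1\cdot\nabla\mathcal E+F_0\cdot\nabla G=-\Delta\mathcal E_2+O\big(|f||X|^2+|X|^4\big).
\]
The function $V=\mathcal E+f^2+k^2G$ is uniformly comparable to $|X|^2$ near $0$, and
\[
V'=-\Delta\mathcal E_2-2\nu f^2+O\big(|f||X|^2+|X|^4+k^2|X|^2\big).
\]
By Young's inequality, the first error term is at most $\nu f^2+O(|X|^4)$. Since $\vartheta^2+r\vartheta>r$, there are constants $C_1,C_2>0$ such that, for small $k$,
\[
V'\le-C_1k|X|^2\qquad\text{whenever}\qquad|X|\le C_2\sqrt k.
\]
So $X=0$ is exponentially stable, hence a sink, and it attracts a ball of radius $C_3\sqrt k$ with $C_3>0$. For small $k$, this ball contains the point \eqref{init}.

\emph{Step 4: return to the full system.}
Fix such a $k$. By the result quoted above, for large $\sigma$ system \eqref{full} has an endemic sink attracting a neighbourhood of $E^\circ$. Its $v$-coordinate tends to $v^*$ as $\sigma\to\infty$, and $v^*\to r-1$ as $k\to0$. This gives the assertion about $U_1^*/U_1^\circ$.

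At the sink we have $R(v)<r$ by \eqref{eq}, while $R(0)=1+q>r$ for large $\sigma$. So $R=r$ has two positive roots, and \eqref{R} gives $v_+\le r-1-\gamma/K$. Thus $v_+(1+v_+)\le\gamma(1-r/K)$. Since $\varepsilon\to0$ as $\sigma\to\infty$, condition (H) holds for large $\sigma$. Finally, (H) is an open condition, and a sink persists under small perturbations together with any compact subset of its basin.
\end{proof}

\subsection{Characterization of the threshold}

Theorems~\ref{thm:safe} and \ref{thm:back} together give the following result.

\begin{Cor}
\label{cor}
Fix $r>1$, $\mu>0$ and $\theta\ge0$. There exist values of the other parameters for which \emph{(H)} holds and \eqref{model} has an endemic sink if and only if
\[
\frac\theta\mu>\frac{\sqrt{r^2+4r}-r}{2}.
\]
In particular, this is impossible for every $r>1$ when $\theta/\mu\le(\sqrt5-1)/2$, and possible for every $r>1$ when $\theta\ge\mu$.
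\end{Cor}

\begin{Rem}
Take the parameters of Theorem~\ref{thm:back}. Let an epidemic with $U_1>0$, $U_2=E=0$ and $S+U_1\le\Lambda/\mu$ run without controls until a time $T$. The uncontrolled solution converges to $E^\circ$, as in the classical SIR model \cite{Korobeinikov}. If treatment alone starts at time $T$, then heroin use dies out for almost every initial pair $(S,U_1)$, by Theorem~\ref{thm:ext}. If treatment and education start together, then heroin use is permanent for every such initial state, provided that $T$ is large enough.

For the cost $\int_0^{t_f}(B_1U_1+B_2u_1^4+B_3p^2)\,dt$ of \cite{Source}, education then adds $(B_1U_1^*+B_2u_1^4)\,t_f+O(1)$ as $t_f\to\infty$. It is therefore harmful even if it is free. This is consistent with \cite{Source}, where the optimizer may always choose $u_1=0$.
\end{Rem}

\section{Numerical results and discussion}
\label{s5}

The proof of Theorem~\ref{thm:back} uses widely separated rates. We now give an example that can be checked by hand. Its values, listed in Table~\ref{tab}, are chosen for simple arithmetic and are not fitted to data.

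\begin{table}[h]
\centering
\caption{Parameter values for which education backfires.}
\label{tab}
\begin{tabular}{cccccccccccc}
\hline
$\Lambda$&$\mu$&$\delta_1=\delta_2$&$\beta_1$&$\beta_2$&$p$&$\theta$&$u_1$&$\rho$&$a$&$b$&$a_0$\\
\hline
0.3&0.005&0.095&0.005&79.9&20&0.045&1&0.05&0.25&0.25&0.5\\
\hline
\end{tabular}
\end{table}

They give $r=3$, $K=m=20$, $q=200$, $\sigma=799$, $\tau=10$, $\alpha=100$, $k=1/2$ and $h=1/4$.

\medskip\noindent\textbf{Case 1: no controls.} The epidemic settles at $U_1^\circ=2$.

\medskip\noindent\textbf{Case 2: treatment only.} Here $R_0=1/67$, $\varepsilon=0.165$ and $\gamma=4000/799>5$. Since $R(0)=201$, $R(1)=2.5$ and $R(1.6)>3$, there are two endemic equilibria, and $v_+<1.6$. Thus
\[
(1-\varepsilon)\gamma>4.175>4.16>v_+(1+v_+),
\]
so (H) holds. By Theorem~\ref{thm:ext}, almost every epidemic dies out.

\medskip\noindent\textbf{Case 3: both controls.} The value of $R_0$ is unchanged. Substitution shows that
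\[
(S,U_1,U_2,E,Z)=(25,\,1,\,1/4,\,10,\,2/5)
\]
is an equilibrium. By \eqref{chi}, its characteristic polynomial in scaled time is
\[
\lambda^5+16116\lambda^4+1777749\lambda^3+17128750\lambda^2+80675400\lambda+336240000.
\]
To three digits, the first column of the Routh array is
\[
1,\quad1.61\cdot10^4,\quad1.78\cdot10^6,\quad1.64\cdot10^7,\quad4.42\cdot10^7,\quad3.36\cdot10^8.
\]
So the equilibrium is a sink. With education, an open set of epidemics settles at half the uncontrolled number of untreated users.

\section{Conclusion}
\label{s6}

Under the fast treatment condition (H), treatment alone ends almost every epidemic in the model of \cite{Source}, even though endemic equilibria remain. In this regime, education of constant intensity can create a linearly stable endemic state, for suitable values of the other parameters, exactly when $\theta^2>r\mu(\mu-\theta)$. Neither $R_0$, which education leaves unchanged, nor the equilibrium prevalence, which it keeps below the level $v_+$, reveals this danger.

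Below the threshold we have excluded endemic sinks, but not periodic or other attractors. Whether almost every epidemic still dies out there remains open. We also make no claim about the threshold when (H) fails or when the intensity of education varies in time.

\end{document}
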